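# Heat Source Identification in Discontinuous Media: $L_1$ Minimization Works at Almost Every Location, but Not at Every One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of point sources from point samples of the temperature at a later time, in a known medium with no regularity. The conductivity is symmetric, bounded, measurable, uniformly elliptic and independent of time. The domain is bounded and Lipschitz, of any dimension, with Neumann boundary conditions.

We prove that there is a null set, depending only on the medium, with the following property. Every finite signed sum of Dirac masses outside this set is the unique $L_1$ minimizer for the first $M$ sensors of any dense sequence, once $M$ is large. Noise of size $\epsilon$ causes a Wasserstein error $O(\sqrt\epsilon)$. The number of sensors and the constant depend on the source locations and are not explicit.

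The null set cannot be removed. In a $2\times2$ checkerboard with any two different conductivities, every finite set of sensors has a blind disc around the cross point, in which no $L_1$ minimizer places mass. A source at the cross point satisfies no Hölder stability estimate, even if the whole temperature field is known.

The positive result rests on a regularity theorem. Solutions of divergence form elliptic equations with measurable coefficients and bounded right-hand side have second order expansions almost everywhere, provided that the linear term is formed from other solutions.

## 1 Introduction

Heat and pollutants spread through soil, rock and composite materials, whose conductivity jumps from place to place. Locating the sources from a few later measurements is a severely ill-posed problem. Li, Osher and Tsai [1] proposed to treat it by constrained $L_1$ minimization. Their experiments include variable and discontinuous conductivities, and they introduced a rule for adding sensors successively. They proved a Wasserstein estimate of order $\sqrt\epsilon$ for one positive source on a line with constant conductivity. They asked whether $L_1$ regularization is adequate for point sources, and how additional data help.

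For constant conductivity, that is, for a Gaussian kernel, much is now known. Positive sources can be recovered without separation in one dimension [4, 5] and in higher dimensions [6]. Separated signed sources on the line can be recovered from two nearby samples each [7]. Minimization over measures for the constant coefficient heat equation is analyzed in [8–11]. Qiu and Yu [12] obtain transport estimates between two atomic sources from boundary observations.

The standard route to exact recovery is a *dual certificate* [2, 3]. This is a combination of the sensor kernels with a nondegenerate extremum at each source. Its construction uses second derivatives of the kernel. If the conductivity is smooth near the sources, a density argument supplies a certificate. If the conductivity is only measurable, the kernel is in general only Hölder continuous. To our knowledge no exact recovery theorem was available in that generality, even for one source. We therefore ask:

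- Does $L_1$ minimization recover point sources from finitely many samples in an arbitrary medium?
- Can successive sampling do something that no fixed finite set of sensors can?

The first question leads to elliptic regularity. The closest work is that of Owhadi and Zhang [13], who showed that solutions become smoother when written in harmonic coordinates. Their estimates require a condition on the distortion of these coordinates. In dimension three and higher it is a condition of Cordes type, and it can fail even for smooth conductivities. We prove an almost everywhere statement that needs no such condition.

Our proof adapts the contact set method of Alexandrov, Bakelman and Pucci, a tool from the nondivergence theory [14]. The estimate of contact slopes on a covering by small balls is in the spirit of Caffarelli and Silvestre [15]. The counterexample uses corner expansions of the kind introduced by Kondrat'ev [16], and by Kellogg [17] for crossing interfaces.

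Section 2 sets up the problem. Section 3 proves recovery and stability, given the regularity theory. Section 4 presents the checkerboard, and Section 5 draws the consequences for successive sampling. Section 6 lists what remains open. The two appendices contain the proofs of the regularity results and of the expansions at the cross point.

We contribute the following:

- Exact and $\sqrt\epsilon$-stable recovery from finitely many samples, for every uniformly elliptic measurable conductivity and all finite sources outside one null set (Theorem 1). No explicit bound on the number of samples is given.
- Second order expansions almost everywhere for divergence form equations with measurable coefficients and bounded right-hand side (Theorem 2).
- A two-phase medium in which every finite set of sensors has a blind disc and Hölder stability fails at one point (Theorem 3).
- A separation between successive and fixed sampling, for nonnegative sources and exact data (Corollary 1).

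## 2 Source Problems

### 2.1 Heat Equation with Measurable Conductivity

Throughout, $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain. The conductivity $a$ is a measurable field of symmetric matrices with $\Lambda^{-1}I\le a\le\Lambda I$. We write $Lu=\operatorname{div}(a\nabla u)$. On open subsets of $\Omega$ this is meant in the weak sense. On $L^2(\Omega)$, $L$ denotes the self-adjoint Neumann realization. The operator $-L$ has an orthonormal basis of eigenfunctions $\varphi_j$, with eigenvalues $\lambda_j\ge0$.

If the initial datum is a finite signed measure $\mu$ on $\overline\Omega$, the temperature is
$$e^{tL}\mu(x)=\int G_t(x,z)\,d\mu(z),\qquad G_t(x,z)=\sum_je^{-t\lambda_j}\varphi_j(x)\varphi_j(z).$$

### 2.2 The Minimization Problem

Given $T>0$ and sensors $x_1,\dots,x_M\in\overline\Omega$, put $A_M\mu=(e^{TL}\mu(x_m))_{m\le M}$. The $L_1$ norm of a measure is its total variation $\|\nu\|$. From data $f$ with $|f-A_M\mu|_\infty\le\epsilon$, the source is estimated by
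$$\arg\min_\nu\|\nu\|\quad\text{subject to}\quad|A_M\nu-f|_\infty\le\epsilon. \tag{1}$$
Minimizers exist by weak-* compactness. Each one satisfies $\|\nu\|\le\|\mu\|$ and $|A_M(\nu-\mu)|_\infty\le2\epsilon$.

Errors are measured by the usual extension of the Wasserstein distance to signed measures:
$$\|\sigma\|_W=\sup\Big\{\int\phi\,d\sigma:\ |\phi|\le1,\ \operatorname{Lip}\phi\le1\Big\}.$$

### 2.3 Standard Estimates

We use three known facts about $L$.

**(F1)** The eigenfunctions are continuous on $\overline\Omega$. The kernel $G_t$ is continuous and nonnegative, $e^{tL}1=1$, and $G_t\le Ct^{-d/2}$ for $t\le1$ [18, 19].

**(F2)** The function $\cos(t\sqrt{-L})w$ is supported within distance $\sqrt\Lambda|t|$ of the support of $w$ [20].

**(F3)** Let $u\in H^1(B_{2\rho})$ and let $Lu$ be bounded. There are $\beta>0$ and $C$, depending only on $d$ and $\Lambda$, such that
$$\sup_{B_\rho}|u|+\rho^\beta[u]_{C^\beta(B_\rho)}\le C\big((\operatorname{avg}_{B_{2\rho}}u^2)^{1/2}+\rho^2\|Lu\|_\infty\big).$$
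If $u\ge0$, then $\sup_{B_\rho}u\le C(\inf_{B_\rho}u+\rho^2\|Lu\|_\infty)$. These are the estimates of De Giorgi and Moser [21, Chapter 8]. We always take continuous representatives.

Taking $t=1/R$ in (F1) gives
$$\sum_{\lambda_j\le R}\varphi_j(x)^2\le CR^{d/2}\qquad(R\ge1). \tag{2}$$
Thus at most $CR^{d/2}$ eigenvalues lie below $R$, and $\|\varphi_j\|_\infty\le C(1+\lambda_j)^{d/4}$. Hence
$$\sum_j(1+\lambda_j)^{-d-1}\|\varphi_j\|_\infty<\infty. \tag{3}$$

Let $H$ be the Hilbert space with norm $\|g\|_H=\|(1-L)^{d+2}g\|_{L^2}$. It contains the constants and the functions $G_t(x,\cdot)$. By (3), for $g\in H$ both $g$ and $Lg$ are continuous on $\overline\Omega$ and bounded by $C\|g\|_H$.

The space $H$ need not be stable under multiplication by cutoff functions. We localize with the wave equation instead, as in [22]. Choose $\chi\in C_c^\infty(-\Lambda^{-1/2},\Lambda^{-1/2})$ with integral $1$, and set
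$$\Phi(\xi)=\int\chi(t)\cos(t\xi)\,dt,\qquad S_\tau=\Phi(\tau\sqrt{-L}),\qquad 0<\tau\le1.$$

**Lemma 1.** *The operator $S_\tau$ maps $L^2$ into $H$, $S_\tau1=1$, and $S_\tau g\to g$ in $H$ as $\tau\to0$ for every $g\in H$. There is $C_0\ge1$ such that, for bounded $w$ and $x\in\overline\Omega$,*
$$|S_\tau w(x)|+\tau^2|LS_\tau w(x)|\le C_0\sup_{B_\tau(x)\cap\Omega}|w|. \tag{4}$$

*Proof.* The first assertions hold because $\Phi$ is a Schwartz function with $\Phi(0)=1$. By (F2), replacing $w$ by $w1_{B_\tau(x)}$ does not change $S_\tau w$ near $x$. A dyadic summation of (2) gives $\|S_\tau\|_{L^2\to L^\infty}\le C\tau^{-d/2}$. This bounds the first term of (4). The operator $\tau^2LS_\tau$ has the same form with $\chi''$ in place of $\chi$, so the same argument bounds the second term. □

Applying (4) to $w-w(x)$ shows that $S_\tau w\to w$ uniformly for $w\in C(\overline\Omega)$. So the eigenfunctions span a dense subspace of $C(\overline\Omega)$, and $e^{tL}$ is injective on measures.

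## 3 Stability Inequality

**Theorem 1.** *Let $\Omega$ and $a$ be as in Section 2.1. There is a Lebesgue null set $\mathcal N\subset\Omega$, depending only on $\Omega$ and $a$, with the following property.*

*Let $T>0$, let $(x_m)$ be dense in $\overline\Omega$, and let $s_1,\dots,s_K\in\Omega\setminus\mathcal N$ be distinct. Then there are $M_0$ and $C$, depending on these data, for which the following holds whenever $M\ge M_0$ and $\epsilon\ge0$. Let $\mu=\sum_k\alpha_k\delta_{s_k}$ with arbitrary real $\alpha_k$, and let $\nu$ be a measure with $|A_M(\nu-\mu)|_\infty\le\epsilon$. Assume that either*

1. *$\|\nu\|\le\|\mu\|$, or*
2. *$\mu\ge0$ and $\nu\ge0$.*

*Then*
$$\|\nu-\mu\|_W\le C\big(\epsilon+\sqrt{\|\mu\|\,\epsilon}\big). \tag{5}$$
*In particular, with exact data and $\epsilon=0$, $\mu$ is the unique solution of (1).*

The exponent $1/2$ in (5) cannot be improved in any medium. Take $\mu=\delta_s$ and $\nu=G_t(s,z)\,dz$. The data differ by $O(t)$ as $t\to0$. By (F1), at least half of the mass of $\nu$ lies at distance at least $c\sqrt t$ from $s$.

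### 3.1 Regular Points

Ordinary second derivatives are not available. In one dimension, for example, $Lg=0$ means $g'=\mathrm{const}/a$. The next theorem says that, almost everywhere, the linear term of the expansion can absorb all of this roughness.

**Theorem 2.** *Let $U\subset\Omega$ be open. Let $g,F_1,\dots,F_d\in H^1(U)$, with $Lg$ and all $LF_i$ bounded, and put $F=(F_1,\dots,F_d)$. At almost every $y$ at which $DF(y)$ is invertible, there are a vector $c(y)$ and a quadratic form $Q_y$ such that*
$$g(z)=g(y)+c(y)\cdot\big(F(z)-F(y)\big)+Q_y(z-y)+o(|z-y|^2)\qquad(z\to y).$$

Harmonic coordinates are one choice of $F$. For certificates we need two further properties. The remainder after the linear term must be controlled for all $g\in H$ at the same point. Also, some element of $H$ must have a nondegenerate minimum there.

**Definition.** A point $s\in\Omega$ is *regular* if there are $F\in H^d$, $v\in H$ and $C$ such that:

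**(R1)** Every $g\in H$ is differentiable at $s$, $F(s)=0$, $DF(s)=I$, and
$$|\nabla g(s)|+\sup_{z\ne s}\frac{|g(z)-g(s)-\nabla g(s)\cdot F(z)|}{|z-s|^2}\le C\|g\|_H. \tag{6}$$

**(R2)** $v(s)=0$, and $v(z)\ge|z-s|^2$ for $z$ near $s$.

Here $H^d$ denotes the $d$-fold product of $H$.

**Proposition 1.** *Almost every point of $\Omega$ is regular.*

Theorem 2 and Proposition 1 are proved in Appendix A. We take $\mathcal N$ to be the set of points that are not regular.

### 3.2 Certificates

Fix distinct regular points $s_1,\dots,s_K$, and put $D(z)=\min_k|z-s_k|$. Let $V$ be the space of finite linear combinations of the functions $G_T(x_m,\cdot)$. Let $Y$ be the space of those $w\in C(\overline\Omega)$ that agree, near each $s_k$, with some $g_k\in H$.

**Lemma 2.** *For every $w\in Y$ and $\kappa>0$ there is $\eta\in V$ with $|\eta-w|\le\kappa D^2$ on $\overline\Omega$.*

*Proof.* Let $\|w\|_Y$ be $\|w\|_\infty$ plus the sum over $k$ of the left side of (6), evaluated for $w$ at $s_k$. This norm is finite on $Y$, and it is at most $C\|w\|_H$ on $H$.

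First, $H$ is dense in $Y$. By (4), for small $\tau$ we have $S_\tau w-w=S_\tau g_k-g_k$ on a fixed ball about $s_k$. The right side tends to zero in $H$. By (6), this controls the gradient at $s_k$ and the part of the supremum inside that ball. The part outside the ball then tends to zero because $S_\tau w\to w$ uniformly.

Next, $V$ is dense in $H$. Suppose that $h$ is orthogonal to $V$ in $H$. Then the continuous function $(1-L)^{2d+4}e^{TL}h$ vanishes at every $x_m$. It therefore vanishes identically, and $h=0$.

So $V$ is dense in $Y$. The linear map $Jw=(w(s_k),\nabla w(s_k))_k$ is continuous and has finite-dimensional range. Hence $J(V)=J(Y)$, and $J$ has a linear right inverse $E:J(Y)\to V$.

Take $f_n\in V$ with $f_n\to w$. Then $\eta_n=f_n-EJ(f_n-w)$ also tends to $w$, and $J(\eta_n-w)=0$. By the definition of the norm, $|\eta_n-w|\le\|\eta_n-w\|_YD^2$. □

*Proof of Theorem 1.* Let $v_k$ be given by (R2) at $s_k$. Choose continuous cutoffs $0\le\zeta_k\le1$ that equal $1$ near $s_k$ and have disjoint supports on which $|z-s_k|^2\le v_k\le1$. For signs $\sigma_k=\pm1$, put
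$$w_\sigma=\sum_k\sigma_k\zeta_k(1-v_k),\qquad w_+=1-\sum_k\zeta_k(1-v_k).$$
These functions belong to $Y$. For some $\kappa>0$ they satisfy $|w_\sigma|\le1-2\kappa D^2$ and $w_+\ge2\kappa D^2$. Lemma 2 gives $\eta_\sigma,\eta_+\in V$ with
$$\eta_\sigma(s_k)=\sigma_k,\quad|\eta_\sigma|\le1-\kappa D^2,\qquad\eta_+(s_k)=0,\quad\eta_+\ge\kappa D^2.$$

Partition $\overline\Omega$ into Borel sets $\Omega_k$ on which $D(z)=|z-s_k|$. Applying Lemma 2 to $\zeta_k$ gives $p_k\in V$ with $|p_k-1_{\Omega_k}|\le CD^2$.

These finitely many functions involve only the first $M_0$ sensors, for some $M_0$. The integral of each of them against $\nu-\mu$ is therefore at most $C\epsilon$ in absolute value.

In case 1, choose the signs so that $\sigma_k\alpha_k=|\alpha_k|$. Then
$$\|\mu\|=\int\eta_\sigma\,d\mu\le\int\eta_\sigma\,d\nu+C\epsilon\le\|\mu\|-\kappa\int D^2\,d|\nu|+C\epsilon.$$
In case 2, $\kappa\int D^2\,d\nu\le\int\eta_+\,d(\nu-\mu)\le C\epsilon$. So in both cases
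$$\int D^2\,d|\nu|\le C\epsilon.$$

Testing with $p_k$ now gives $|\nu(\Omega_k)-\alpha_k|\le C\epsilon$. In particular $\|\nu\|\le\|\mu\|+C\epsilon$ in both cases. Finally,
$$\|\nu-\mu\|_W\le\sum_k|\nu(\Omega_k)-\alpha_k|+\int D\,d|\nu|,$$
and the Cauchy–Schwarz inequality yields (5). □

## 4 The Checkerboard

One might expect $\mathcal N$ to be empty, at least for piecewise constant media. The following theorem shows otherwise.

**Theorem 3.** *Let $\Omega=(-1,1)^2$. Let $a=a_1$ where $z_1z_2>0$ and $a=a_2$ where $z_1z_2<0$, with positive constants $a_1\ne a_2$.*

*(a) Let $g\in L^2(\Omega)$ and $t>0$. If $e^{tL}g$ has a local maximum or minimum at the origin, then it is constant.*

*(b) For every finite set of samples $(x_m,t_m)\in\overline\Omega\times(0,\infty)$ there is a disc $U$ centered at the origin with the following property. Every measure $\nu$ with $|\nu|(U)>0$ has the same samples as a measure of strictly smaller norm. If $\nu\ge0$, that measure can be taken nonnegative.*

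*(c) For all $T>0$ and $p>0$ there are constants $c,C>0$ and probability measures $\nu_r$, $0<r\le1$, with*
$$\|\nu_r-\delta_0\|_W\ge cr,\qquad\|e^{TL}(\nu_r-\delta_0)\|_\infty\le Cr^p.$$

By (b), no solution of (1) has mass in $U$, whatever the data and the tolerance. A sign constraint does not change this. By (c), inequality (5) fails for $\mu=\delta_0$ with every positive exponent in place of $1/2$, even for complete data. The contrast $a_1/a_2$ may be arbitrarily close to $1$.

The mechanism is a resonance at the cross point. For example, a local solution of $Lf=1$ contains a term $r^2\log r\,\sin2\theta/a$. This term changes sign and outweighs the terms of order $r^2$. Appendix B shows that a corresponding resonance occurs at every order, and proves (a) and (c).

*Proof of (b) from (a).* We may assume that the pairs $(x_m,t_m)$ are distinct. Put $\Psi(z)=(G_{t_m}(x_m,z))_m\in\mathbb R^M$.

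For $b\ne0$, the function $b\cdot\Psi$ is not constant. To see this, let $t_*$ be the least time that occurs with a nonzero coefficient. If $b\cdot\Psi$ were constant, $e^{t_*L}$ would annihilate the sum of the nonzero measure $\sum_{t_m=t_*}b_m\delta_{x_m}$ and an absolutely continuous measure. This contradicts injectivity.

Each $b\cdot\Psi$ has the form $e^{tL}g$ with $t>0$ and $g\in L^2$. By (a), for $b\neq0$ it does not attain its maximum at the origin. Hence $\Psi(0)$ is an interior point of the convex hull $\mathcal C$ of $\Psi(\overline\Omega)$. Choose a closed ball $\mathcal B$ about $\Psi(0)$ and a number $\vartheta>0$ with $(1+\vartheta)\mathcal B\subset\mathcal C$. Choose $U$ with $\Psi(U)\subset\mathcal B$.

Let $\sigma\ge0$ be a measure carried by $U$. Its samples lie in $\|\sigma\|\mathcal B\subset(1+\vartheta)^{-1}\|\sigma\|\,\mathcal C$. They are therefore also the samples of a nonnegative measure of mass $\|\sigma\|/(1+\vartheta)$. Making this replacement for the positive and negative parts of $\nu|_U$ proves (b). □

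## 5 Successive Sampling

Consider a nonnegative source and exact data at time $T$. The scheme in [1] combines local refinement with exploration. We use the following idealized version, started from any sensor.

1. If exactly one nonnegative measure fits the samples, stop and return it.
2. Otherwise add one sensor by an arbitrary rule, for example where two successive reconstructions differ most.
3. Add one sensor at a point of $\overline\Omega$ farthest from the existing sensors, and return to step 1.

The scheme does not use the number of sources, their separation, or a lower bound on their strengths. We make no claim about the computational cost of step 1.

**Corollary 1.** *In every medium of Section 2.1, the scheme stops after finitely many steps and returns the source, for every nonnegative finite sum of Dirac masses in $\Omega\setminus\mathcal N$.*

*In the checkerboard, every fixed finite set of sensors fails to determine $\delta_s$ among nonnegative measures for all $s$ in some disc. A source with an atom at the origin is never determined among nonnegative measures, however the finitely many sensors are chosen.*

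*Proof.* The true source always fits the samples, so any output is correct. If the scheme never stopped, step 3 would make the sensors dense. The set $\mathcal N$ does not depend on the sensors, so Theorem 1 applies to this sequence. Case 2 with $\epsilon=0$ shows that step 1 eventually succeeds, which is a contradiction. The remaining statements follow from Theorem 3(b). □

Thus successive sampling certifies almost every nonnegative finite source in every such medium. In the checkerboard, no fixed finite set of sensors does so even for a single source. The blind disc also shows that $M_0$ in Theorem 1 cannot in general be chosen independently of the source locations.

## 6 Conclusion

For a known uniformly elliptic conductivity with no regularity, $L_1$ minimization recovers point sources at almost every location from finitely many samples, with stability exponent $1/2$. Exceptional locations already occur at a junction of two materials. Around such a junction, every finite set of sensors is blind on a set of positive area.

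Theorem 1 is qualitative in the number of sensors, and it lets them range over the whole domain. We do not know how fast the blind disc can shrink as sensors are added, or how large the Hausdorff dimension of $\mathcal N$ can be. Equations with drift or time-dependent coefficients are not covered.

## A Second Order Expansions

Lebesgue points are understood in the $L^2$ sense. We use the theorems of Vitali, Lebesgue, Rademacher and Alexandrov as stated in [23].

**Lemma 3.** *For every $\vartheta>0$ there is $\delta=\delta(\vartheta,d,\Lambda)>0$ with the following property. Suppose that $g\in H^1(B_{2\rho}(y))$, $\rho\|Lg\|_\infty\le1$, $|p|\le1$, and $\operatorname{avg}_{B_{2\rho}(y)}|\nabla g-p|^2\le\delta$. Then the oscillation of $g(z)-p\cdot z$ on $\overline B_\rho(y)$ is at most $\vartheta\rho$.*

*Proof.* Rescale to $y=0$ and $\rho=1$. Subtract a constant so that $g-p\cdot z$ has mean zero on $B_2$. By Poincaré's inequality its $L^2$ norm is $O(\sqrt\delta)$. By (F3), applied to $g$, it is bounded in $C^\beta(\overline B_1)$. The Arzelà–Ascoli theorem gives the claim. □

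In particular, a function with $Lg$ bounded is differentiable at every Lebesgue point of $\nabla g$.

We next construct a substitute for a paraboloid. Put $\theta=1/(840C_0)$. For a small ball $B_{10r}(y_0)\subset\Omega$, define
$$q=S_{\theta r}\big(|\cdot-y_0|^2\big)\in H.$$
For $z\in B_{10r}(y_0)$, the function $|\cdot-y_0|^2-|z-y_0|^2$ is bounded by $21\theta r^2$ on $B_{\theta r}(z)$. So (4) gives
$$\big|q(z)-|z-y_0|^2\big|\le r^2/40,\qquad|Lq(z)|\le21C_0/\theta. \tag{7}$$

Let $F$ be as in Theorem 2, and let $W$ be the set of Lebesgue points of $DF$ at which $DF$ is invertible.

**Lemma 4.** *There is $\gamma>0$, depending only on $\Omega$ and $a$, such that the following holds for each $y_0\in W$ and all sufficiently small $r$. Let $u=q+h$, where $h\in H^1(B_{10r}(y_0))$, $|h|\le r^2/40$ and $|Lh|\le1$. Then there is a compact set $\Gamma\subset B_r(y_0)$ with $|\Gamma|\ge\gamma|B_r|$, and for each $y\in\Gamma$ there are $c\in\mathbb R^d$ and $\kappa>0$ such that*
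$$\kappa|z-y|^2\le u(z)-u(y)-c\cdot\big(F(z)-F(y)\big)\le C|z-y|^2\quad\text{for }z\text{ near }y. \tag{8}$$

*Proof.* After a translation and an affine change of $F$, assume that $y_0=0$, $F(0)=0$ and $DF(0)=I$. Then
$$\omega:=\operatorname{avg}_{B_{10r}}|DF-I|^2\to0\qquad(r\to0).$$
Take $r$ so small that $\overline B_{10r}\subset U$ and $5r\|LF\|_\infty\le1$.

By Lemma 3 there is $\delta>0$ with the following property. If $B_{2\rho}(x)\subset B_{10r}$ and $\operatorname{avg}_{B_{2\rho}(x)}|DF-I|^2\le\delta$, then
$$|F(z)-F(z')-(z-z')|\le\rho/5\qquad\text{for }z,z'\in\overline B_\rho(x). \tag{9}$$
For small $r$ we have $\omega\le\delta$, and so $|F|\le6r$ on $\overline B_{5r}$.

*Step 1: stopping radii.* For $x\in B_r$, let $\rho(x)$ be the supremum of those $\rho\in(0,r]$ for which $\operatorname{avg}_{B_{2\rho}(x)}|DF-I|^2>\delta$. Put $\rho(x)=0$ if there are none. Then (9) holds whenever $\rho(x)<\rho\le r$.

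Let $Z=\{x\in B_r:\rho(x)>0\}$. For $x\in Z$,
$$\delta\,|B_{2\rho(x)}|\le\int_{B_{2\rho(x)}(x)}|DF-I|^2.$$
In particular $\rho(x)\le r/10$ once $\omega$ is small. By Vitali's lemma, $Z$ is covered by countably many balls $\overline B_{10\rho(z_i)}(z_i)$, with $z_i\in Z$, such that the balls $B_{2\rho(z_i)}(z_i)$ are disjoint. Hence
$$\sum_i\rho(z_i)^d\le C\omega r^d/\delta. \tag{10}$$

*Step 2: contact pairs.* For $|c|\le r/50$, call $(y,c)$ a contact pair if $y$ minimizes $u-c\cdot F$ over $\overline B_{5r}$. By (7), the value of this function at the origin is at most $r^2/20$. For $|z|\ge r/2$ its value is at least
$$\big(\tfrac14-\tfrac1{20}-\tfrac6{50}\big)r^2>r^2/20.$$
So every contact point lies in $B_{r/2}$.

For a contact pair, put $v=u-u(y)-c\cdot(F-F(y))$. This function is nonnegative on $B_{5r}$, vanishes at $y$, and satisfies $|Lv|\le21C_0/\theta+2$. Harnack's inequality gives
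$$0\le v\le C_1\rho^2\quad\text{on }\overline B_\rho(y),\qquad\rho\le2r, \tag{11}$$
where $C_1$ depends only on $\Omega$ and $a$. This is the upper bound in (8).

Now let $(y,c)$ and $(y',c')$ be contact pairs with $y,y'\in\overline B_\rho(x)$, where $x\in B_r$ and $\rho(x)<\rho\le r$. By (11), the corresponding functions $v$ and $v'$ take values in $[0,4C_1\rho^2]$ on $\overline B_\rho(x)$. Their difference is $(c'-c)\cdot F$ plus a constant. Compare its values at $x\pm\rho e$, where $e$ is the direction of $c'-c$, and use (9). This gives
$$|c-c'|\le8C_1\rho. \tag{12}$$

*Step 3: measure of the contact set.* Apply (12) with $x=z_i$ and $\rho=10\rho(z_i)$. By (10), the slopes $c$ that have a contact point in $Z$ form a set of outer measure at most $C\omega r^d/\delta$. For small $r$ this is less than $\frac12|B_{r/50}|$.

The function $m(c)=\min_{\overline B_{5r}}(u-c\cdot F)$ is concave, so it is twice differentiable almost everywhere. We can therefore choose a compact set $\Sigma\subset B_{r/50}$ with $|\Sigma|\ge\frac14|B_{r/50}|$ such that $m$ is twice differentiable at each $c\in\Sigma$ and no $c\in\Sigma$ has a contact point in $Z$.

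Let $\Gamma$ be the set of all contact points of slopes in $\Sigma$. It is compact. Since $\rho(y)=0$ for $y\in\Gamma$, inequality (12) with $x=y$ gives $|c-c'|\le8C_1|y-y'|$ for the corresponding contact pairs. Thus $\Sigma$ is a Lipschitz image of $\Gamma$, and $|\Gamma|\ge(8C_1)^{-d}|\Sigma|$.

*Step 4: the lower bound.* Let $(y,c)$ be a contact pair with $c\in\Sigma$. Since $m(c+\xi)\le m(c)-\xi\cdot F(y)$ for all $\xi$, we have $\nabla m(c)=-F(y)$. So for some $b>0$, all small $\xi$ and all $z\in B_{5r}$,
$$u(z)-(c+\xi)\cdot F(z)\ge m(c+\xi)\ge m(c)-\xi\cdot F(y)-b|\xi|^2.$$
For $z$ near $y$, take $\xi=(F(z)-F(y))/2b$. This gives $v(z)\ge|F(z)-F(y)|^2/4b$. Since $\rho(y)=0$, (9) gives $|F(z)-F(y)|\ge\frac45|z-y|$, which completes (8).

None of the restrictions on $r$ involved $h$. □

We combine Lemma 4 with the following *density principle*. Let $E\subset\Omega$ be any set and let $\gamma'>0$. Suppose that for each $y_0\in W$ and all small $r$, the set $E\cap B_r(y_0)$ contains a compact set of measure at least $\gamma'|B_r|$. Then $W\setminus E$ is null. Indeed, a $\sigma$-compact subset of $E$ of maximal measure has positive lower density at every point of $W$. By Lebesgue's theorem it contains almost all of $W$.

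*Proof of Theorem 2.* Let $E$ be the set of those $y$ for which there is $c$ with
$$g(z)-g(y)-c\cdot(F(z)-F(y))=O(|z-y|^2).$$

Fix $y_0\in W$, a small $r$, and the integer $n=\lceil2/\gamma\rceil$. Apply Lemma 4 to $q+\epsilon_ig$ for $n$ distinct small numbers $\epsilon_i$. This gives sets $\Gamma_1,\dots,\Gamma_n\subset B_r(y_0)$ whose measures add up to at least $2|B_r|$. Therefore $|\Gamma_i\cap\Gamma_j|\ge|B_r|/n^2$ for some $i\ne j$. At a point of this intersection, subtracting the two instances of (8) eliminates $q$. So $\Gamma_i\cap\Gamma_j\subset E$. By the density principle, almost every point of $W$ lies in $E$.

If such a point is also a Lebesgue point of $\nabla g$, then necessarily $c=c(y):=DF(y)^{-\top}\nabla g(y)$. Put
$$R_y(z)=g(z)-g(y)-c(y)\cdot(F(z)-F(y)).$$
Let $E_k$ be the set of these points $y$ for which $B_{3/k}(y)\subset U$, $\|DF(y)^{-1}\|\le k$, and
$$|R_y(z)|\le k|z-y|^2,\qquad\big|DF(y)^{-1}(F(z)-F(y))-(z-y)\big|\le\tfrac12|z-y|$$
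whenever $|z-y|\le2/k$. The measurable sets $E_k$ cover almost all of $W$.

Let $y,y'\in E_k$ with $\rho=|y-y'|\le1/k$. The function $R_y-R_{y'}$ equals $(c(y')-c(y))\cdot F$ plus a constant. Its oscillation on $\overline B_\rho(y)$ is at most $10k\rho^2$ and at least $|c(y)-c(y')|\rho/2k$. Thus $c$ is locally Lipschitz on $E_k$. Consequently almost every $y\in E_k$ is a density point at which $c|_{E_k}$ has a derivative $Dc(y)$.

At such a point, consider $R^\rho(\zeta)=\rho^{-2}R_y(y+\rho\zeta)$ as $\rho\to0$. These functions are uniformly bounded on $B_2$. They solve uniformly elliptic equations with uniformly bounded right-hand sides. By (F3) and Caccioppoli's inequality, they are bounded in $C^\beta(\overline B_1)$ and in $H^1(B_1)$.

When $y+\rho\zeta\in E_k$, we have
$$\nabla R^\rho(\zeta)=DF(y+\rho\zeta)^\top\,\frac{c(y+\rho\zeta)-c(y)}{\rho}.$$
So $\nabla R^\rho$ converges in measure to $DF(y)^\top Dc(y)\zeta$. Every uniform subsequential limit has this gradient and vanishes at the origin. Hence $R^\rho$ converges uniformly on $\overline B_1$ to a quadratic form. □

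*Proof of Proposition 1.* The eigenfunctions span a dense subspace of $H^1(\Omega)$. So there is a sequence of maps in $H^d$ whose derivatives tend to $I$ almost everywhere. The corresponding sets $W$ cover almost all of $\Omega$. It suffices to fix one $F\in H^d$ and to prove (R1) and (R2) almost everywhere in its set $W$.

For (R2), apply Lemma 4 with $h=0$. The middle function in (8) belongs to $H$. The density principle then gives (R2) almost everywhere in $W$.

For (R1), let $\mathcal D_n(y)$ be the set of those $g\in C(\overline\Omega)$ for which there is $|c|\le n$ with
$$|g(z)-g(y)-c\cdot(F(z)-F(y))|\le n|z-y|^2\qquad\text{for all }z\in\overline\Omega.$$
The set of pairs $(y,g)$ with $g\in\mathcal D_n(y)$ is closed. The union $\mathcal D(y)=\bigcup_n\mathcal D_n(y)$ is a linear space.

Let $\xi_j$ be independent standard Gaussian variables, and put
$$X=\sum_j\xi_j(1+\lambda_j)^{-d-2}\varphi_j.$$
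By (3), the series for $X$ and $LX$ converge uniformly almost surely. Theorem 2 and Fubini's theorem show that, for almost every $y\in W$, we have $X\in\mathcal D(y)$ almost surely.

Fix such a $y$, and let $g\in H$ be arbitrary. Passing from $X$ to $X+g$ shifts $(\xi_j)$ by a square summable sequence. By the Cameron–Martin theorem, such a shift preserves the null sets of the product Gaussian measure [24]. Thus $X$ and $X+g$ both lie in $\mathcal D(y)$ almost surely, and so $g\in\mathcal D(y)$.

The closed, convex, symmetric sets $H\cap\mathcal D_n(y)$ therefore cover $H$. By Baire's theorem, one of them contains a ball about zero. Since $F$ is differentiable at $y$, so is each $g\in H$, with $\nabla g(y)=DF(y)^\top c$. This is (R1) for the map $DF(y)^{-1}(F-F(y))$. □

## B Expansions at the Cross Point

We now work in the checkerboard. Call a function *symmetric* if it is invariant under the reflections in both diagonals. These reflections commute with $L$. Let $\mathcal S$ be the class of symmetric functions of the form $e^{tL}g$ with $t>0$ and $g\in L^2$. Then $L\mathcal S\subset\mathcal S$.

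Use polar coordinates with $\ell=\log r\le0$. A symmetric function on the unit disc is determined by its values for $|\theta|\le\pi/4$. We regard it as a function $f(\ell)$ with values in
$$\mathcal H=L^2\big((-\pi/4,\pi/4),\,a\,d\theta\big).$$
Here $a=a_1$ for $\theta>0$ and $a=a_2$ for $\theta<0$. In this appendix, $\|\cdot\|$ without a subscript is the norm of $\mathcal H$.

Let $\mathcal A\psi=-a^{-1}(a\psi')'$, with Neumann conditions at $\pm\pi/4$. An eigenfunction with eigenvalue $\alpha^2>0$ equals $b_1\cos\alpha(\theta-\pi/4)$ for $\theta>0$ and $b_2\cos\alpha(\theta+\pi/4)$ for $\theta<0$. Continuity of $\psi$ and of $a\psi'$ requires
$$(b_1-b_2)\cos\tfrac{\alpha\pi}4=0,\qquad(a_1b_1+a_2b_2)\sin\tfrac{\alpha\pi}4=0.$$
So the eigenvalues are $4n^2$, $n\ge0$, and they are simple. The orthonormal eigenfunction $\psi_n$ is a multiple of $\cos2n\theta$ for even $n$, and of $a^{-1}\sin2n\theta$ for odd $n$. For $n\ge1$ it is orthogonal to the constants, so it changes sign.

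If $\alpha\in4\mathbb Z$ and $\beta\in2+4\mathbb Z$, then
$$\int_{-\pi/4}^{\pi/4}a^{-1}\cos\alpha\theta\,\sin\beta\theta\,d\theta=\Big(\frac1{a_1}-\frac1{a_2}\Big)\frac{\beta}{\beta^2-\alpha^2}.$$
Since $a_1\ne a_2$, we obtain the resonance relation
$$\langle a^{-1}\psi_{n-1},\psi_n\rangle_{\mathcal H}\ne0\qquad\text{for every }n\ge1. \tag{13}$$

For $f\in\mathcal S$, test the weak equation against $\zeta(\ell)\psi_n(\theta)$, extended by symmetry, with $\zeta\in C_c^\infty(-\infty,0)$. This gives
$$(\partial_\ell^2-\mathcal A)f=e^{2\ell}a^{-1}Lf. \tag{14}$$
All equations that involve $\mathcal A$ are understood coefficient by coefficient in the basis $(\psi_n)$.

We now define the substitutes for Taylor polynomials. Put $\mathcal P_{-1}=\{0\}$. For $N\ge0$, let $\mathcal P_N$ consist of the functions
$$P(\ell)=p_0+\sum_{n=1}^Ne^{2n\ell}p_n(\ell)$$
such that $p_0$ is a real constant, each $p_n$ is an $\mathcal H$-valued polynomial, and $(\partial_\ell^2-\mathcal A)P=e^{2\ell}a^{-1}Q$ for some $Q\in\mathcal P_{N-1}$. We write $LP=Q$. By induction, $\mathcal P_N$ is invariant under translations in $\ell$, that is, under dilations of the plane.

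**Lemma 5.** *The space $\mathcal P_N$ is finite-dimensional, and $L:\mathcal P_N\to\mathcal P_{N-1}$ is onto. If $P\in\mathcal P_N$ is nonzero and $p_0=0$, then for some $1\le n\le N$, $j\ge0$ and $b\ne0$,*
$$e^{-2n\ell}|\ell|^{-j}P(\ell)\to b\,\psi_n\quad\text{in }\mathcal H\qquad(\ell\to-\infty). \tag{15}$$

*Proof.* Let $q_n$ be the components of $Q$. The equation $LP=Q$ says that
$$(\partial_\ell^2+4n\partial_\ell+4n^2-\mathcal A)p_n=a^{-1}q_{n-1},\qquad1\le n\le N.$$
On $\psi_n^\perp$ the operator $4n^2-\mathcal A$ has a bounded inverse. So this part of the equation has a unique polynomial solution, of degree at most $\deg q_{n-1}$.

Along $\psi_n$ the operator is $\partial_\ell(\partial_\ell+4n)$. A polynomial solution exists and is unique up to a constant. If the right side is nonzero, the degree of the solution exceeds that of the right side by exactly one.

Thus $L$ is onto, and its kernel is spanned by the functions $e^{2n\ell}\psi_n$ with $n\le N$. Finite dimensionality follows by induction.

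We claim, again by induction on $N$, that the leading coefficient of each nonzero $p_n$ is a multiple of $\psi_n$. This is clear if $n=0$ or $q_{n-1}=0$. Otherwise the leading coefficient of $q_{n-1}$ is a nonzero multiple of $\psi_{n-1}$. By (13), the $\psi_n$ component of $p_n$ then has degree $\deg q_{n-1}+1$, while the other components have lower degree. This proves the claim.

To obtain (15), take the least $n$ with $p_n\ne0$. □

**Lemma 6.** *Let $s=2N+1\ge1$. Let $v:(-\infty,0]\to\mathcal H$ be bounded and continuous, with $(\partial_\ell^2-\mathcal A)v=h$ and $\|h(\ell)\|\le Be^{s\ell}$. Then there are constants $b_n$ such that*
$$\Big\|v(\ell)-\sum_{n=0}^Nb_ne^{2n\ell}\psi_n\Big\|\le\Big(\|v(0)\|+\frac{2B}s\Big)e^{s\ell}.$$

*Proof.* Since $v$ is bounded, its coefficients for $n\le N$ have the form
$$v_n(\ell)=b_ne^{2n\ell}+\int_{-\infty}^\ell\frac{\sinh2n(\ell-\tau)}{2n}\,h_n(\tau)\,d\tau.$$
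For $n=0$ the kernel is $\ell-\tau$. For $n>N$,
$$v_n(\ell)=e^{2n\ell}v_n(0)-\int_{-\infty}^0\frac{e^{-2n|\ell-\tau|}-e^{2n(\ell+\tau)}}{4n}\,h_n(\tau)\,d\tau.$$

The first kernel is largest when $2n=s-1$. The second lies between $0$ and $e^{-(s+1)|\ell-\tau|}/(2s+2)$. By Minkowski's inequality, the two groups of integrals have norms at most $Be^{s\ell}/(2s-1)$ and $Be^{s\ell}/(2s+1)$. Their sum is at most $2Be^{s\ell}/s$. Finally, $e^{2n\ell}\le e^{s\ell}$ for $n>N$. □

**Lemma 7.** *For $f\in\mathcal S$ and $N\ge-1$ there is a unique $\Pi_Nf\in\mathcal P_N$ with*
$$\|f(\ell)-\Pi_Nf(\ell)\|=O(e^{(2N+1)\ell})\qquad(\ell\le0).$$
*For $N\ge0$, its constant term is the value of $f$ at the origin, and $L\Pi_Nf=\Pi_{N-1}Lf$.*

*Proof.* No nonzero element of $\mathcal P_N$ is $O(e^{(2N+1)\ell})$, which gives uniqueness. Existence for $N=-1$ holds because $f$ is bounded.

For the induction step, use Lemma 5 to choose $P\in\mathcal P_N$ with $LP=\Pi_{N-1}Lf$. By (14), Lemma 6 applies to $v=f-P$. Put $\Pi_Nf=P+\sum_{n\le N}b_ne^{2n\ell}\psi_n$. The constant term is identified by the continuity of $f$. □

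*Proof of Theorem 3(a).* After subtracting a constant and possibly changing sign, assume that $e^{tL}g$ vanishes at the origin and is nonnegative near it. Let $f\in\mathcal S$ be its average over the symmetry group. Then $f$ has the same two properties.

Suppose that $\Pi_Nf\ne0$ for some $N$. By (15) and Lemma 7, $e^{-2n\ell}|\ell|^{-j}f(\ell)\to b\psi_n$ with $n\ge1$ and $b\ne0$. A limit of nonnegative functions cannot change sign, so this is impossible.

Hence $\Pi_Nf=0$ for all $N$. By Lemma 7, $\Pi_NL^jf=0$ for all $N$ and $j$. It remains to exclude vanishing to infinite order.

Put $[v]_s=\sup_{\ell\le0}e^{-s\ell}\|v(\ell)\|$. When Lemma 6 is applied to $L^jf$, all the constants $b_n$ must vanish. So for odd $s\ge1$,
$$[L^jf]_s\le C\|L^jf\|_\infty+\frac Cs\,[L^{j+1}f]_{s-2}, \tag{16}$$
with $C$ independent of $j$ and $s$. Also $[L^jf]_{-1}\le C\|L^jf\|_\infty$.

Since $e^{tL/2}$ maps $L^2$ into $L^\infty$ and $\lambda^je^{-t\lambda/2}\le(2/t)^jj!$, we have
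$$\|L^jf\|_\infty\le C(2/t)^jj!.$$

Iterate (16) from $s=2N+1$ down to $s=1$. A product of $j$ distinct positive integers is at least $j!$. Hence
$$[f]_{2N+1}\le\sum_{j=0}^{N+1}\frac{C^{j+1}}{j!}\|L^jf\|_\infty\le C_*^{N+1},$$
with $C_*$ independent of $N$. Letting $N\to\infty$ shows that $f=0$ for $r^2<1/C_*$.

Near the origin, $e^{tL}g$ is nonnegative and its symmetric average vanishes. So $e^{tL}g$ itself vanishes there. In each of the four open squares it is a time slice of a solution of a constant coefficient heat equation, and is therefore real analytic. Thus it vanishes identically. □

*Proof of Theorem 3(c).* Fix $N\ge1$ with $2N+1\ge p$. Let $\mathcal P_N^0$ be the subspace of $\mathcal P_N$ on which $p_0=0$. We regard its elements as symmetric functions on the unit disc.

There is a bounded symmetric probability density $w$ on the unit disc with
$$\int Pw=0\qquad\text{for all }P\in\mathcal P_N^0.$$
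Otherwise, separation in the finite-dimensional dual of $\mathcal P_N^0$ would give a nonzero $P\in\mathcal P_N^0$ with $\int Pw\ge0$ for every bounded symmetric probability density $w$. This $P$ would be nonnegative almost everywhere, contradicting (15).

Put $d\nu_r=r^{-2}w(z/r)\,dz$. Testing with $\min(|z|,1)$ gives $\|\nu_r-\delta_0\|_W\ge cr$. By dilation invariance, $\nu_r$ also annihilates $\mathcal P_N^0$.

Let $g\in L^2$, and let $f\in\mathcal S$ be the symmetric average of $e^{TL/2}g$. Since $\nu_r$ is symmetric, Lemma 7 gives
$$\big\langle g,\,e^{TL/2}(\nu_r-\delta_0)\big\rangle_{L^2}=\int(f-\Pi_Nf)\,d\nu_r=O(r^{2N+1}).$$
By the uniform boundedness principle, $\|e^{TL/2}(\nu_r-\delta_0)\|_{L^2}\le Cr^{2N+1}$. Applying $e^{TL/2}:L^2\to L^\infty$ finishes the proof. □
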